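# Coarsening the Inner Loop for Optimal Approximate Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate bi-level optimization (ABLO) minimizes an expected loss evaluated after $r$ steps of inner gradient descent. Likhosherstov et al. (2021) proved that an $\varepsilon$-stationary point can be found in constant memory with $\varepsilon^{-4-o(1)}$ outer iterations, each making at least $r$ function calls. Standard variance reduction lowers the exponent to 3, but still runs the whole inner loop for every sampled task. We show that this is unnecessary. Under the same assumptions, if the inner step sizes have a bounded sum, then $O(\varepsilon^{-3})$ function calls suffice **in total, however large $r$ is**. The method stores $O(\log\log\min\{r,1/\varepsilon\})$ vectors. For any fixed $\eta>0$, a constant number of vectors gives $O(\min\{r,1/\varepsilon\}^{\eta}\varepsilon^{-3})$ calls. A matching lower bound shows that $\varepsilon^{-3}$ is optimal. We also obtain an exactly unbiased, constant-memory gradient estimator whose expected cost and variance are bounded independently of $r$.

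## 1. Introduction

Meta-learning (Finn et al., 2017) and hyperparameter optimization (Franceschi et al., 2018) tune an outer parameter through the result of an inner training loop. When this loop consists of $r$ steps of gradient descent (GD), the problem is called approximate bi-level optimization (ABLO). Back-propagating through the loop takes time and memory proportional to $r$.

The memory cost has several remedies. Truncation discards most of the trajectory and introduces a bias (Shaban et al., 2019). Checkpointing recomputes discarded states (Griewank, 1992). Small GD steps can be inverted numerically (Kellman et al., 2020). The unbiased first-order method (UFOM) of Likhosherstov et al. (2021) occasionally corrects a cheap biased gradient with an exact one. All of these run the $r$ inner steps for each task. So do the methods analyzed by Ji et al. (2022) and Zhang and Razaviyayn (2026).

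We replace the inner loop by short random loops of several lengths, and track their differences with separate variance-reduced estimates. We call the result the *Coarsened Multilevel Method* (CMM). Its guarantees concern the original $r$-step objective and require no convexity. With $S$ denoting the sum of the inner step sizes, we prove the following.

1. A loop of length $O(n)$ approximates the exact ABLO gradient with root-mean-square error $O(n^{-3/2})$, in constant memory (Propositions 1 and 2). For bounded $S$, this gives an unbiased estimator with $O(1)$ expected cost and variance (Proposition 3).

2. CMM converges for every inner step-size schedule. For bounded $S$, it needs **$O(\varepsilon^{-3})$ function calls, independently of $r$** (Theorem 1).

3. **No randomized algorithm improves this rate**, even with unlimited memory (Theorem 2).

4. Restricting CMM to a constant number of vectors costs only an arbitrarily small power of $\min\{r,1/\varepsilon\}$ (Section 4.4).

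The table compares the guarantees for bounded $S$. This regime includes the $O(1/r)$ step sizes used by Ji et al. (2022). Outside it, the constants in both the UFOM theorem and ours can grow exponentially with $S$.

| Method | Total function calls | Stored vectors |
|---|---|---|
| UFOM, fixed correction probability $q$ | $(r+qr^2)\,\varepsilon^{-4-o(1)}$ | $O(1)$ |
| SPIDER (Fang et al., 2018) with exact gradients | $O(r\varepsilon^{-3})$ | $O(r)$ |
| SPIDER with $c$ checkpoints | $O(c\,r^{1+1/c}\varepsilon^{-3})$ | $O(c)$ |
| **CMM**, any $\eta\in(0,1]$ | $O(\min\{r,1/\varepsilon\}^{\eta}\varepsilon^{-3})$ | $O(\log(2/\eta))$ |
| **CMM**, tuned $\eta$ | $O(\varepsilon^{-3})$ | $O(\log\log\min\{r,1/\varepsilon\})$ |
| Lower bound | $\Omega(\varepsilon^{-3})$ | unlimited |

Appendix A discusses the origins of the techniques. Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Approximate Bi-level Optimization

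Tasks $\mathcal T$ are drawn from a distribution $p(\mathcal T)$. The losses $\mathcal L^{in}$ and $\mathcal L^{out}$ depend on an outer parameter $\theta\in\mathbb R^s$, an inner parameter $\phi\in\mathbb R^p$ and the task. Given step sizes $\alpha_1,\dots,\alpha_r>0$ and an initialization map $V$, the inner loop is

$$\phi_0=V(\theta,\mathcal T),\qquad \phi_j=\phi_{j-1}-\alpha_j\tfrac{\partial}{\partial\phi}\mathcal L^{in}(\theta,\phi_{j-1},\mathcal T).\tag{1}$$

The objective and the exact task gradient are

$$\mathcal M^{(r)}(\theta)=\mathbb E_{\mathcal T}\,\mathcal L^{out}(\theta,\phi_r,\mathcal T),\qquad \mathcal G(\theta,\mathcal T)=\nabla_\theta\mathcal L^{out}(\theta,\phi_r,\mathcal T),\tag{2}$$

where $\nabla_\theta$ differentiates through (1). A random point $\hat\theta$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla\mathcal M^{(r)}(\hat\theta)\|_2^2\le\varepsilon^2$.

A *function call* evaluates one of the following, for a sampled task and at a point chosen by the algorithm: a gradient of either loss, a Hessian-vector product of $\mathcal L^{in}$, the map $V$, or a vector-Jacobian product of $V$. *Memory* counts the real numbers stored outside the workspace of a single call.

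Put $t_0=0$, $t_j=\alpha_1+\dots+\alpha_j$ and $S=t_r$. These numbers are read-only input. Locating a given time among them takes constant arithmetic for equal steps and a binary search in general. It involves no function calls.

### 2.2 The UFOM Guarantee

Let $\mathbb V^2=\sup_\theta\mathbb E\|\mathcal G(\theta,\mathcal T)\|_2^2$. Let $\mathbb D^2$ be the largest mean squared error of the heuristic that drops all Hessian terms from $\mathcal G$. UFOM corrects this heuristic with probability $q$, at an expected cost of $\Theta(r+qr^2)$ calls per iteration.

Under the assumptions in Section 4.1, Theorem 1 of Likhosherstov et al. (2021) shows that stochastic gradient descent (SGD) with UFOM and step sizes $k^{-1/2}$ satisfies

$$\min_{u<k}\mathbb E\|\nabla\mathcal M^{(r)}(\theta_u)\|_2^2=\big((1/q-1)\mathbb D^2+\mathbb V^2\big)\,O(k^{-1/2+\zeta})\quad\text{for every }\zeta>0.\tag{3}$$

This is the bound that we improve.

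## 3. Coarsened Multilevel Method (CMM)

For a fixed task, write

$$z=(\theta,\phi),\qquad f(z)=\big(0,-\tfrac{\partial}{\partial\phi}\mathcal L^{in}(\theta,\phi,\mathcal T)\big),\qquad \ell(z)=\mathcal L^{out}(\theta,\phi,\mathcal T),$$

and let $\iota(\theta)=(\theta,V(\theta,\mathcal T))$. Step $j$ of (1) is the map $z\mapsto z+\alpha_jf(z)$. The symbol $D$ denotes a Jacobian.

**Cells.** For a resolution $n\in\mathbb N$, we split the steps into $N$ consecutive cells. If $n\ge r$, each step is its own cell and $N=r$.

If $n<r$, let $N=2n$ and $j_k=\min\{j:t_j\ge kS/n\}$ for $0\le k\le n$. Cell $2k-1$ consists of the steps strictly between $j_{k-1}$ and $j_k$. Cell $2k$ is $\{j_k\}$ if $j_k>j_{k-1}$, and is empty otherwise.

Let $h_i$ be the sum of the step sizes in cell $i$. Call a cell *long* if it contains at least two steps. Every long cell has $h_i\le S/n$, because $t_{j_k-1}<kS/n$ and $t_{j_{k-1}}\ge(k-1)S/n$.

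**Coarse steps.** Draw a seed $\omega=(\omega_1,\omega_2)$ uniformly from $[0,1)^2$, and let $U_i$ be the fractional part of $\omega_1+i\omega_2$. If cell $i$ is $\{a+1,\dots,b\}$, define

$$J_i=\min\{j:t_j>t_a+U_ih_i\},\qquad \delta_i=t_{J_i-1}-t_a,\qquad \Psi_i(z)=z+h_if\big(z+\delta_if(z)\big).\tag{4}$$

Thus $\mathbb P(J_i=j)=\alpha_j/h_i$ for each step $j$ of the cell. For a one-step cell, $\Psi_i$ is the exact GD step. For an empty cell, let $\Psi_i$ be the identity.

The *coarse gradient* $\mathcal G_n(\theta,\mathcal T,\omega)$ is the gradient of $\ell\circ\Psi_N\circ\dots\circ\Psi_1\circ\iota$ at $\theta$. It equals $\mathcal G$ when $n\ge r$.

> **Algorithm 1. Inner GD (coarse).**
>
> **Input:** $\theta,\mathcal T,n,\omega$. The states $\hat z_0=\iota(\theta)$ and $\hat z_i=\Psi_i(\hat z_{i-1})$ are recomputed from five checkpoints, as in Appendix B.1.
>
> 1. Set $\lambda:=D\ell(\hat z_N)$.
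> 2. For $i=N,\dots,1$, set $\lambda:=\lambda\,D\Psi_i(\hat z_{i-1})$.
> 3. Return $(\lambda\,D\iota(\theta))^\top$.

**Proposition 1.** *Algorithm 1 computes $\mathcal G_n$ with $O(\min\{n,r\}^{5/4})$ function calls and $O(p+s)$ memory.*

**Outer loop.** Given resolutions $n_0\le\dots\le n_H$, define the level differences

$$\mathcal D_0=\mathcal G_{n_0},\qquad \mathcal D_l=\mathcal G_{n_l}-\mathcal G_{n_{l-1}}\quad(l\ge1).$$

Both terms of a difference use the same *sample* $(\mathcal T,\omega)$. CMM keeps one running estimate per level, each with its own restart period.

> **Algorithm 2. Outer loop (CMM).**
>
> **Input:** $\theta_0$, step size $\gamma$, iteration count $\tau$, periods $m_l$, batch sizes $b_l$.
>
> 1. Draw $\hat k$ uniformly from $\{0,\dots,\tau-1\}$.
> 2. For $k=0,\dots,\tau-1$:
>    - For each $l\le H$ such that $m_l$ divides $k$, set $v^{(l)}$ to the average of $\mathcal D_l(\theta_k,\cdot)$ over $2m_lb_l$ fresh samples.
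>    - For every other $l\le H$, add to $v^{(l)}$ the average of $\mathcal D_l(\theta_k,\cdot)-\mathcal D_l(\theta_{k-1},\cdot)$ over $b_l$ fresh samples.
>    - Set $v_k:=\sum_{l=0}^Hv^{(l)}$ and $\theta_{k+1}:=\theta_k-\gamma v_k$.
> 3. Return $\hat\theta=\theta_{\hat k}$.

All samples are independent. They are processed one at a time and then discarded.

## 4. Theoretical Results

We state the assumptions and then bound the error of the coarse gradient. The convergence theorem and the lower bound follow, and we finish with the tradeoff between calls and memory.

### 4.1 Assumptions

We use the two assumptions of Likhosherstov et al. (2021) throughout. All functions are understood to be measurable.

**Assumption 1.** Both losses are twice differentiable in $(\theta,\phi)$, and $V$ is differentiable in $\theta$. There are positive constants for which the following hold for every task. Lipschitz continuity in $(\theta,\phi)$ refers to the norm $\|\theta\|_2+\|\phi\|_2$.

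- The Jacobian $\frac{\partial}{\partial\theta}V$ has norm at most $M_1$ and is $M_2$-Lipschitz.
- The partial gradients of both losses in $\theta$ and in $\phi$ have norm at most $L_1$ and are $L_2$-Lipschitz.
- The matrices $\frac{\partial^2}{\partial\theta\partial\phi}\mathcal L^{in}$ and $\frac{\partial^2}{\partial\phi^2}\mathcal L^{in}$ are $L_3$-Lipschitz in operator norm.

**Assumption 2.** The objective is finite and differentiable, $\nabla\mathcal M^{(r)}=\mathbb E_{\mathcal T}\mathcal G$, and $\mathcal M^{(r)}_*=\inf\mathcal M^{(r)}>-\infty$.

### 4.2 Error and Variance of Coarse Gradients

Define

$$\mu=1+M_1,\qquad P=3\prod_{j=1}^r(1+\alpha_jL_2),\qquad Q=L_2^2+L_1L_3,\qquad R=L_2+5L_1L_3S,$$

$$\Lambda=\mu^2P^2R+L_1M_2P,\qquad K=4\mu L_1S^2P^2(L_2R+3Q).$$

Since $P\le3e^{L_2S}$, all of these are bounded in terms of $S$ and the constants in Assumption 1.

**Proposition 2.** *Let $n\ge\max\{1,L_2^2S^2\}$. For every task and seed, $\mathcal G_n$ is $\Lambda$-Lipschitz in $\theta$ and has norm at most $\mu L_1P$. For every $\theta$ and every task,*

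$$\mathbb E_\omega\|\mathcal G_n(\theta,\mathcal T,\omega)-\mathcal G(\theta,\mathcal T)\|_2^2\le K^2n^{-3}.$$

The error therefore falls as $n^{-3/2}$, while the cost grows as $n^{5/4}$. The gap between these exponents lets the resolutions grow doubly exponentially. Given $\sigma>0$ and $x_0\ge16$, set $x_{-1}=1$ and

$$\nu=\max\{1,\,L_2^2S^2,\,(K/\sigma)^{2/3}\},\qquad x_l=x_{l-1}^{11/10}\ \ (l\ge1),\qquad n_l=\lceil\nu x_l\rceil,\qquad \sigma_l=2\sigma x_{l-1}^{-3/2}.\tag{5}$$

A first consequence is a direct replacement for the UFOM estimator.

**Proposition 3.** *Let $\sigma\ge\mathbb V$ and $x_0=16$, and let $H$ be the least $l\ge0$ with $x_l\ge r$. Draw $l\in\{0,\dots,H\}$ with probability $q_l\propto x_{l-1}^{-2}$. Given the task, the estimator $\mathcal D_l/q_l$ has mean $\mathcal G(\theta,\mathcal T)$. Its overall second moment is at most $6\sigma^2$. It uses $O(p+s)$ memory and $O(\min\{\nu,r\}^{5/4})$ calls in expectation.*

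Using this estimator in SGD removes the dependence on $r$ for bounded $S$, but leaves the exponent in (3) unchanged. A single variance-reduced recursion does not immediately fix this. The differences $\mathcal D_l$ shrink with $l$, but our bound on their Lipschitz constants does not, and division by $q_l$ magnifies it. Algorithm 2 avoids the difficulty by restarting the finer levels more often.

### 4.3 Convergence and Optimality of CMM

**Theorem 1 (Convergence of CMM).** *Let $r\in\mathbb N$ and $\alpha_1,\dots,\alpha_r>0$ be arbitrary, and suppose Assumptions 1 and 2 hold. Let $\Delta,\sigma>0$ satisfy*

$$\Delta\ge\mathcal M^{(r)}(\theta_0)-\mathcal M^{(r)}_*,\qquad \sigma^2\ge\sup_\theta\mathbb E\|\mathcal G(\theta,\mathcal T)-\nabla\mathcal M^{(r)}(\theta)\|_2^2.$$

*Fix $\varepsilon\in(0,\sigma]$ and $\eta\in(0,1]$, and put $X=\min\{r,(3\sigma/\varepsilon)^{2/3}\}$. Run Algorithm 2 with (5) and*

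$$x_0=\max\{16,X^{4\eta/5}\},\qquad H=\min\{l\ge0:x_l\ge X\},\qquad \gamma=\frac1{2\Lambda},$$

$$\tau=\lceil8\Lambda\Delta/\varepsilon^2\rceil,\qquad m_l=\lceil\sigma_l/\varepsilon\rceil,\qquad b_l=\lceil240\,m_l\,x_{l-1}^{1/16}\rceil.$$

*Then the following hold, with absolute constants in the $O$-notation.*

*1) The output satisfies $\mathbb E\|\nabla\mathcal M^{(r)}(\hat\theta)\|_2^2\le\varepsilon^2$.*

*2) The number of function calls in every run is*

$$O\Big(\min\{\nu,r\}^{5/4}\,X^{\eta}\,\Big(\frac{\Lambda\Delta\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).\tag{6}$$

*3) The memory is $O(p+s\log(2/\eta))$.*

For the lower bound we allow more powerful algorithms. They see tasks only through calls, but may sample any number of tasks and revisit them freely. A call may return the value and all derivatives at the queried point.

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ with the following property. Fix $p$, $r$, the step sizes, the constants in Assumption 1 and $\Delta>0$, and let*

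$$0<\varepsilon\le c\min\{\Delta L_2/L_1,\ L_1^3/(\Delta L_2)\}.$$

*For a suitable dimension $s$, every randomized algorithm making at most $c\Delta L_1L_2\varepsilon^{-3}$ calls to $\mathcal L^{out}$ fails to return an $\varepsilon$-stationary point on some problem that satisfies Assumptions 1 and 2 and $\mathcal M^{(r)}(0)-\mathcal M^{(r)}_*\le\Delta$.*

In particular, any method that runs the full inner loop before each call to $\mathcal L^{out}$ needs $\Omega(r\varepsilon^{-3})$ calls in the worst case.

### 4.4 Choice of $\eta$

By Proposition 2, $\sigma=\mu L_1P$ is always admissible. With this choice, $\nu$, $\Lambda$ and $\sigma$ are bounded in terms of $S$ and the constants in Assumption 1. Fix those constants, $\Delta$, and an upper bound on $S$.

**Optimal rate.** Take $\eta=1/\log_2(2X)$, so that $X^\eta\le2$. CMM then makes $O(\varepsilon^{-3})$ calls and uses $O(p+s\log\log(4X))$ memory. Together with Theorem 2, this shows that **the complexity of ABLO is $\Theta(\varepsilon^{-3})$, uniformly in $r$**.

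If $M_1$, $L_2S$, $L_1L_3/L_2^2$ and $L_1M_2/L_2$ are $O(1)$, then (6) is $O(\Delta L_1L_2\varepsilon^{-3})$ in the range of Theorem 2. In that case the dependence on $\Delta$, $L_1$ and $L_2$ is also optimal.

**Constant memory.** For fixed $\eta$, the memory is $O(p+s)$, as for UFOM. The number of calls is $O(\min\{r,1/\varepsilon\}^{\eta}\varepsilon^{-3})$.

**Large total step length.** If $S$ is so large that $\nu\ge r$, every level is exact. CMM then reduces to SPIDER with checkpointing, and we claim nothing new in that case.

## 5. Conclusion

When the inner step sizes have a bounded sum, the number of inner steps does not affect the number of function calls needed for ABLO. CMM attains the optimal $\varepsilon^{-3}$ rate with doubly logarithmic memory, and comes within an arbitrarily small power of it with constant memory. The argument uses the fact that (1) applies the same inner loss at every step. We have not optimized the numerical constants or tested the method empirically. Whether strictly constant memory permits exactly $O(\varepsilon^{-3})$ calls, uniformly in $r$, is left open.

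---

# Supplementary Materials

## A. Related work

**Differentiating the inner loop.** Zhang et al. (2026) reduce the bias of truncated gradients by a binomial expansion along the full trajectory. Li et al. (2021) replace inner GD by gradient flow and apply ODE solvers, which changes the objective. Our step (4) adapts the randomized Runge–Kutta method (Stengle, 1990; Kruse and Wu, 2017), whose order $3/2$ for ODE solutions is known. Proposition 2 establishes this order for the gradient of a discrete loop with an arbitrary schedule, assuming only Lipschitz Hessians. The two-number seed is the pairwise independent sampling device of Chor and Goldreich (1989). The checkpointing is a simple case of that of Griewank (1992).

**Multilevel estimation and variance reduction.** Level differences come from multilevel Monte Carlo (Giles, 2008), and Proposition 3 uses the randomization of Rhee and Glynn (2015). Beatson and Adams (2019) and Hu et al. (2021) analyze such estimators in SGD, given a hierarchy with suitable decay. Hu et al. (2024) also combine them with variance reduction.

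Each level of Algorithm 2 runs the recursion of Nguyen et al. (2017) and Fang et al. (2018), and our descent argument is the standard one for that recursion. Ishikawa (2023) also stores one estimate per level. That method assumes that the Lipschitz constants of the differences decay, and refreshes fine levels less often. CMM needs no such decay. Doubly exponential scales appear in the nested variance reduction of Zhou et al. (2018).

**Lower bounds.** Arjevani et al. (2023) prove $\Omega(\varepsilon^{-3})$ under mean-squared smoothness, whereas Assumption 1 requires bounds for every task. Peng et al. (2026) obtain tight bounds for individually smooth finite sums. Theorem 2 uses their idea of hiding a weak signal in dense noise, together with a chain and a soft projection in the style of Carmon et al. (2020). We give a direct proof so that the upper and lower bounds concern the same class.

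## B. Proofs

On pairs $z=(\theta,\phi)$ we use the norm $|z|=\|\theta\|_2+\|\phi\|_2$. The same symbol denotes the induced operator norms. For a row vector $\lambda=(\lambda_\theta,\lambda_\phi)$, this gives $|\lambda|=\max\{\|\lambda_\theta\|_2,\|\lambda_\phi\|_2\}$, so that $|\lambda|\le\|\lambda\|_2\le\sqrt2|\lambda|$.

By Assumption 1, the maps $f$, $Df$, $D\ell$, $D\iota$ are bounded by $L_1$, $L_2$, $L_1$, $\mu$, respectively. Their Lipschitz constants are at most $L_2$, $L_3$, $L_2$, $M_2$, respectively.

### B.1 Proposition 1

*Proof.* We have $N\le2\min\{n,r\}$. Any map $\Psi_i$ can be reconstructed from $i$, $\omega$ and the schedule, and evaluating it takes at most two calls. Moreover,

$$\lambda D\Psi_i(z)=\lambda+h_i\lambda'+h_i\delta_i\lambda'Df(z),\qquad\text{where }\lambda'=\lambda\,Df(z+\delta_if(z)).$$

A backward step therefore takes at most one gradient and two Hessian-vector products.

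It remains to produce the states $\hat z_i$ for $i=N,\dots,0$. Let $\kappa=\lceil(N+1)^{1/4}\rceil$. When the current index is $i$, register $e\in\{0,\dots,4\}$ holds the state with index $\kappa^e\lfloor i/\kappa^e\rfloor$. Thus register 0 holds $\hat z_i$, and register 4 always holds $\hat z_0$.

Update the registers in the order $e=3,2,1,0$. At the start, and whenever its index changes, recompute register $e$ from register $e+1$. This takes fewer than $\kappa^{e+1}$ maps and happens at most $\kappa^{4-e}$ times. In total we evaluate at most $4\kappa^5=O(N^{5/4})$ maps. ∎

### B.2 Proposition 2

Fix a task and $n\ge\max\{1,L_2^2S^2\}$. Then $n\ge L_2S$, so every long cell has $h_iL_2\le1$. Let $\Phi_i$ be the composition of the exact GD steps in cell $i$. If the cell is not long, then $\Psi_i=\Phi_i$. We need three lemmas.

**Lemma 1 (Local error).** *For a long cell of length $h$ and any fixed $z$,*

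$$|\Psi(z)-\Phi(z)|\le2L_1L_2h^2,\qquad |\mathbb E\Psi(z)-\Phi(z)|\le L_1L_2^2h^3,$$

$$|D\Psi(z)-D\Phi(z)|\le4Qh^2,\qquad |\mathbb E D\Psi(z)-D\Phi(z)|\le4QL_2h^3.$$

*Proof.* Let the cell be $\{a+1,\dots,b\}$. For $a\le j\le b$, let $y_j$ be the exact GD state started from $y_a=z$, and let $\tilde y_j=z+(t_j-t_a)f(z)$. Denote their Jacobians in $z$ by $Y_j$ and $\tilde Y_j$. With sums over the cell,

$$\Phi(z)=z+\sum_j\alpha_jf(y_{j-1}),\qquad D\Phi(z)=I+\sum_j\alpha_jDf(y_{j-1})Y_{j-1},$$

$$\Psi(z)=z+hf(\tilde y_{J-1}),\qquad D\Psi(z)=I+hDf(\tilde y_{J-1})\tilde Y_{J-1}.$$

Both $y_j$ and $\tilde y_j$ lie within $L_1h$ of $z$. Also $|Y_j-I|\le e^{hL_2}-1\le2hL_2$ and $|\tilde Y_j-I|\le hL_2$. Hence

$$|f(y_j)-f(z)|\le L_1L_2h,\qquad |Df(y_j)Y_j-Df(z)|\le2L_2^2h+L_1L_3h\le2Qh,\tag{7}$$

and the same bounds hold for $\tilde y_j,\tilde Y_j$. The two bounds of order $h^2$ follow.

Summing (7) with the step sizes as weights gives $|y_j-\tilde y_j|\le L_1L_2h^2$ and $|Y_j-\tilde Y_j|\le2Qh^2$. Since $|\tilde Y_j|\le2$, we obtain

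$$|f(y_j)-f(\tilde y_j)|\le L_1L_2^2h^2,$$

$$|Df(y_j)Y_j-Df(\tilde y_j)\tilde Y_j|\le2L_2Qh^2+2L_1L_2L_3h^2\le4L_2Qh^2.$$

Because $\mathbb P(J=j)=\alpha_j/h$, the means $\mathbb E\Psi$ and $\mathbb E D\Psi$ are given by the formulas for $\Phi$ and $D\Phi$ with $\tilde y,\tilde Y$ in place of $y,Y$. This proves the two bounds of order $h^3$. ∎

**Lemma 2 (Stability).** *There are deterministic numbers $A_i\ge1$ with $\prod_iA_i\le P$ such that $|D\Phi_i|\le A_i$ and $|D\Psi_i-I|\le A_i-1$ everywhere. Moreover, $D\Psi_i$ is $5L_3h_i$-Lipschitz.*

*Proof.* Let $A_i$ be the product of $1+\alpha_jL_2$ over cell $i$, multiplied by $\exp(h_i^2L_2^2)$ if the cell is long. The extra factors have product at most $\exp(L_2^2S^2/n)\le3$, so $\prod_iA_i\le P$. The bound on $D\Phi_i$ is the chain rule, and the other claims are immediate for cells that are not long.

For a long cell,

$$|D\Psi_i-I|\le h_iL_2(1+h_iL_2)\le(1+h_iL_2)(1+h_i^2L_2^2)-1\le A_i-1.$$

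In the notation of Lemma 1, the map $z\mapsto\tilde y_j$ is 2-Lipschitz, and $\tilde Y_j$ is bounded by 2 and $h_iL_3$-Lipschitz. So $D\Psi_i$ has Lipschitz constant at most $h_i(4L_3+L_2h_iL_3)\le5L_3h_i$. ∎

**Lemma 3 (Cancellation).** *Let $Z_i$ be Euclidean random vectors indexed by a set of long cells, with $Z_i$ a function of $U_i$ alone. Suppose that $\|Z_i\|_2\le Ch_i^2$ and $\|\mathbb EZ_i\|_2\le CL_2h_i^3$. Then*

$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|_2^2\Big)^{1/2}\le2CS^2n^{-3/2}.$$

*Proof.* The variable $U_i$ is uniform and independent of $\omega_2$. For $i'\ne i$, the difference $U_{i'}-U_i=(i'-i)\omega_2$ is uniform modulo 1. Hence the $U_i$ are pairwise independent, and the centered $Z_i$ are orthogonal. The left side is therefore at most

$$C\Big(\sum_ih_i^4\Big)^{1/2}+CL_2\sum_ih_i^3\le CS^2n^{-3/2}+CL_2S^3n^{-2}.$$

Now use $L_2S\le\sqrt n$. ∎

*Proof of Proposition 2.* The chain rule gives

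$$\mathcal G_n^\top=D\ell(\hat z_N)\,D\Psi_N(\hat z_{N-1})\cdots D\Psi_1(\hat z_0)\,D\iota(\theta).$$

By Lemma 2, this has norm at most $\mu L_1P$, and each $\hat z_i$ is $\mu P$-Lipschitz in $\theta$. Changing one factor at a time bounds the Lipschitz constant of $\mathcal G_n$ by

$$L_2\mu^2P^2+\sum_i5L_1L_3h_i\mu^2P^2+L_1M_2P=\Lambda.$$

For the error bound, fix $\theta$ and write $\|Z\|_{L^2}=(\mathbb E_\omega|Z|^2)^{1/2}$. We use the discrete Grönwall inequality, which follows by induction: if $e_i\le B+\sum_{k=1}^i(A_k-1)e_{k-1}$ for all $i\ge0$, then $e_i\le BA_1\cdots A_i$.

*Forward pass.* Let $z_0=\iota(\theta)$ and $z_i=\Phi_i(z_{i-1})$. These exact states do not depend on $\omega$. Telescoping gives

$$\hat z_i-z_i=\sum_{k\le i}\big[(\Psi_k-\mathrm{id})(\hat z_{k-1})-(\Psi_k-\mathrm{id})(z_{k-1})\big]+\sum_{k\le i}\big[\Psi_k(z_{k-1})-\Phi_k(z_{k-1})\big].$$

Term $k$ of the first sum has norm at most $(A_k-1)|\hat z_{k-1}-z_{k-1}|$. Term $k$ of the second depends only on $U_k$, and lies in $\{0\}\times\mathbb R^p$, where $|\cdot|$ is Euclidean. By Lemmas 1 and 3, the second sum has $L^2$ norm at most $B:=4L_1L_2S^2n^{-3/2}$. Therefore

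$$\|\hat z_i-z_i\|_{L^2}\le BA_1\cdots A_i.\tag{8}$$

*Backward pass.* Let $\lambda_N=D\ell(z_N)$ and $\lambda_{k-1}=\lambda_kD\Phi_k(z_{k-1})$. These vectors are deterministic, and $|\lambda_k|\le L_1A_{k+1}\cdots A_N$. Define $\hat\lambda_k$ in the same way from $\Psi$ and $\hat z$. Then

$$\begin{aligned}\hat\lambda_i-\lambda_i={}&(\hat\lambda_N-\lambda_N)+\sum_{k>i}\lambda_k\big[D\Psi_k(\hat z_{k-1})-D\Psi_k(z_{k-1})\big]\\&+\sum_{k>i}\lambda_k\big[D\Psi_k(z_{k-1})-D\Phi_k(z_{k-1})\big]\\&+\sum_{k>i}(\hat\lambda_k-\lambda_k)\big[D\Psi_k(\hat z_{k-1})-I\big].\end{aligned}$$

We bound the $L^2$ norm of each line on the right.

- By (8) and Lemma 2, the first is at most $L_2BP+5L_1L_3SBP=RBP$.
- In the second, term $k$ depends only on $U_k$. Lemmas 1 and 3, with $C=4\sqrt2QL_1P$, give the bound $12QL_1PS^2n^{-3/2}$.
- The third is at most $\sum_{k>i}(A_k-1)\|\hat\lambda_k-\lambda_k\|_{L^2}$.

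Grönwall's inequality, applied in reverse order, now gives

$$\|\hat\lambda_0-\lambda_0\|_{L^2}\le P\big(RBP+12QL_1PS^2n^{-3/2}\big)=(K/\mu)\,n^{-3/2}.$$

Finally, $(\mathcal G_n-\mathcal G)^\top=(\hat\lambda_0-\lambda_0)D\iota(\theta)$ and $|D\iota|\le\mu$. ∎

### B.3 Proposition 3 and Theorem 1

Write $w=\min\{\nu,r\}^{5/4}$ and $\mathcal M=\mathcal M^{(r)}$. Proposition 2 and (5) imply that, for every $\theta$,

$$\big(\mathbb E\|\mathcal G_{n_l}-\mathcal G\|_2^2\big)^{1/2}\le\sigma x_l^{-3/2}.\tag{9}$$

**Lemma 4.** *Let $\sigma$ be as in Theorem 1. Each $\mathcal D_l$ is $2\Lambda$-Lipschitz in $\theta$, costs $O(wx_l^{5/4})$ calls, and has variance at most $\sigma_l^2$. If $\sigma\ge\mathbb V$, its second moment is also at most $\sigma_l^2$.*

*Proof.* The Lipschitz bound follows from Proposition 2. The cost follows from Proposition 1, since $\min\{n_l,r\}\le2x_l\min\{\nu,r\}$.

For $l\ge1$, (9) bounds the root-mean-square norm of $\mathcal D_l$ by $\sigma x_l^{-3/2}+\sigma x_{l-1}^{-3/2}\le\sigma_l$. For $l=0$, (9) and the triangle inequality bound that of $\mathcal D_0-\nabla\mathcal M$ by $2\sigma=\sigma_0$, and that of $\mathcal D_0$ by $\sigma+\mathbb V$. ∎

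*Proof of Proposition 3.* Since $n_H\ge r$, the level differences sum to $\mathcal G$. This proves unbiasedness. For $l\ge0$ we have $x_l\ge16^{1+l/10}\ge16\cdot1.3^l$. By Lemma 4, the second moment is at most

$$\sum_l\frac{\sigma_l^2}{q_l}=4\sigma^2\Big(\sum_lx_{l-1}^{-2}\Big)\Big(\sum_lx_{l-1}^{-1}\Big)\le4\sigma^2\cdot1.1\cdot1.3\le6\sigma^2.$$

Since $q_l\le x_{l-1}^{-2}$, the expected cost is at most $O(w)\big(32+\sum_{l\ge1}x_{l-1}^{-5/8}\big)=O(w)$. Only one level is evaluated, so the memory is $O(p+s)$. ∎

*Proof of Theorem 1.* Put $\pi_l=x_{l-1}^{-1/16}$. Then $\pi_0=1$, and $\pi_{l+1}\le2^{-l/40}$ because $x_l\ge16^{l/10}$. Consequently

$$\sum_l\pi_l\le1+\frac1{1-2^{-1/40}}\le60,\qquad \sum_l\frac{m_l}{b_l}\le\frac1{240}\sum_l\pi_l\le\frac14.\tag{10}$$

*Part 1.* Let $\bar g(\theta)=\mathbb E\,\mathcal G_{n_H}(\theta,\cdot)$. If $X=r$, then $n_H\ge r$ and $\bar g=\nabla\mathcal M$. Otherwise $x_H\ge(3\sigma/\varepsilon)^{2/3}$, and (9) applies. In both cases

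$$\|\bar g(\theta)-\nabla\mathcal M(\theta)\|_2\le\varepsilon/3\quad\text{for all }\theta.\tag{11}$$

Let $\zeta_{l,u}$ be the batch average drawn for level $l$ at iteration $u$, minus its conditional mean given the earlier iterations. These are bounded martingale differences. Given the past, they are independent across levels. Thus any two distinct $\zeta_{l,u}$ are orthogonal.

The conditional means telescope from the last restart of each level, so

$$v_k-\bar g(\theta_k)=\sum_{l=0}^H\ \sum_{u=m_l\lfloor k/m_l\rfloor}^k\zeta_{l,u}.$$

At a restart, Lemma 4 and $\sigma_l\le\varepsilon m_l$ give

$$\mathbb E\|\zeta_{l,u}\|_2^2\le\frac{\sigma_l^2}{2m_lb_l}\le\frac{\varepsilon^2m_l}{2b_l}.$$

At any other iteration,

$$\mathbb E\|\zeta_{l,u}\|_2^2\le\frac{4\Lambda^2\,\mathbb E\|\theta_u-\theta_{u-1}\|_2^2}{b_l}=\frac{\mathbb E\|v_{u-1}\|_2^2}{b_l}.$$

For each $k$ there is one restart term per level, and each $\zeta_{l,u}$ appears for at most $m_l$ values of $k$. Hence (10) gives

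$$\sum_{k<\tau}\mathbb E\|v_k-\bar g(\theta_k)\|_2^2\le\frac{\tau\varepsilon^2}8+\frac14\sum_{k<\tau}\mathbb E\|v_k\|_2^2.$$

Combining this with (11), and using $\frac14+\frac29\le\frac12$, we get

$$\sum_{k<\tau}\mathbb E\|v_k-\nabla\mathcal M(\theta_k)\|_2^2\le\frac{\tau\varepsilon^2}2+\frac12\sum_{k<\tau}\mathbb E\|v_k\|_2^2.\tag{12}$$

Proposition 2 with $n$ large, together with Assumption 2, shows that $\nabla\mathcal M$ is $\Lambda$-Lipschitz. Since $\gamma=1/(2\Lambda)$,

$$\mathcal M(\theta_{k+1})\le\mathcal M(\theta_k)-\gamma\langle\nabla\mathcal M(\theta_k),v_k\rangle+\frac\gamma4\|v_k\|_2^2.$$

Expanding the inner product turns this into

$$\|\nabla\mathcal M(\theta_k)\|_2^2\le4\Lambda\big(\mathcal M(\theta_k)-\mathcal M(\theta_{k+1})\big)-\tfrac12\|v_k\|_2^2+\|v_k-\nabla\mathcal M(\theta_k)\|_2^2.$$

Average over $k<\tau$, take expectations and apply (12). The terms in $\|v_k\|_2^2$ cancel, leaving

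$$\mathbb E\|\nabla\mathcal M(\hat\theta)\|_2^2\le\frac{4\Lambda\Delta}\tau+\frac{\varepsilon^2}2\le\varepsilon^2.$$

*Part 2.* For $1\le l\le H$ we have $x_{l-1}<X\le(3\sigma/\varepsilon)^{2/3}$, so $\sigma_l\ge2\varepsilon/3$. This last inequality also holds for $l=0$. Therefore

$$m_l\le\frac{\sigma_l}\varepsilon+1\le\frac{5\sigma}\varepsilon\,x_{l-1}^{-3/2},\qquad b_l\le\frac{241\,m_l}{\pi_l}.$$

The number of evaluations of $\mathcal D_l$ is at most

$$2\tau b_l+(\tau/m_l+1)\,2m_lb_l=O\big((\tau+\sigma/\varepsilon)\,b_l\big).$$

For $l\ge1$,

$$x_l^{5/4}\,x_{l-1}^{-3/2}/\pi_l=x_{l-1}^{11/8-3/2+1/16}=\pi_l.$$

By Lemma 4, the total number of calls is thus

$$O\Big(w\Big(\tau+\frac\sigma\varepsilon\Big)\frac\sigma\varepsilon\Big(x_0^{5/4}+\sum_{l\ge1}\pi_l\Big)\Big).$$

Now (6) follows from (10), $x_0^{5/4}\le32X^\eta$ and $\tau\le8\Lambda\Delta/\varepsilon^2+\sigma/\varepsilon$.

*Part 3.* We have $x_l\ge X$ as soon as $1.1^l\ge5/(4\eta)$, so $H+1=O(\log(2/\eta))$. Besides the memory of Algorithm 1, the method stores $H+O(1)$ vectors in $\mathbb R^s$ and $O(H+1)$ scalars. ∎

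### B.4 Theorem 2

*Proof.* We take $\mathcal L^{in}\equiv0$ and $V\equiv0$, and let the outer loss depend only on $\theta$ and the task. We construct it at unit scale and rescale at the end.

*Construction.* Let $0<\beta\le1/8$, and let $T\ge1$ be an integer with $T\beta^2\le1$. Put

$$N=\lfloor1/(64\beta^2)\rfloor,\qquad d=\lceil128\ln(2T^2N)\rceil,\qquad s=Td.$$

Draw hidden vectors $u_1,\dots,u_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. A task is a tuple $(\xi_1,\dots,\xi_T)$ of vectors in the same set. Its coordinates are independent, with $\mathbb E\xi_j=\beta u_j$.

Split $\theta$ into blocks $\theta^{(j)}\in\mathbb R^d$, and define

$$\psi_j=(1+\|\theta^{(j)}\|_2^2)^{1/2},\qquad \rho_j=\theta^{(j)}/\psi_j,\qquad y_j=\langle u_j,\rho_j\rangle\in(-1,1).$$

Fix three smooth functions on $\mathbb R$:

- $\Gamma$ takes values in $[0,1]$, equals 0 on $(-\infty,3/8]$, and equals 1 on $[1/2,\infty)$.
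- $W$ vanishes on $(-\infty,1/4]$, satisfies $0\le W'\le1$, and has $W'=1$ on $[3/8,\infty)$.
- $\chi$ takes values in $[0,1]$, is supported in $[-1/9,1/9]$, and has $\chi(0)=1$.

With $A=1+2\|\chi'\|_\infty\|\Gamma'\|_\infty$, set

$$w_j=\chi\Big(\sum_{i<j}(1-\Gamma(y_i))^2+\Gamma(y_j)^2\Big),$$

$$F(\theta,\mathcal T)=-\sum_{j=1}^Tw_j\langle\xi_j,\rho_j\rangle+\beta\sum_{j=1}^T\Big(\frac{\psi_j}2-AW(y_j)\Big).$$

*Regularity.* The first two derivatives of $\psi_j$ and $\rho_j$ have absolutely bounded operator norms. The same holds for the map $\theta\mapsto(\Gamma(y_i))_{i\le T}$, since its components depend on disjoint blocks. On the support of $w_j$, the sum of squares inside $\chi$ is at most $1/9$. By the chain rule, $w_j$ has absolutely bounded gradient and Hessian.

The supports of the $w_j$ are disjoint. Indeed, for $j<j'$, we have $\Gamma(y_j)\le1/3$ on the support of $w_j$ and $\Gamma(y_j)\ge2/3$ on that of $w_{j'}$. Near any point, the first sum in $F$ therefore has at most one nonzero term.

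The second sum is separable across blocks. It contributes $O(\beta\sqrt T)=O(1)$ to the gradient norm and $O(\beta)$ to the Hessian norm. Hence the gradient and Hessian of $F$ are bounded by an absolute constant $C_0$, which we take to be at least $A+1$.

The mean of $F$ over tasks is

$$\bar F=\beta\Big(\sum_j\frac{\psi_j}2-\Upsilon(y)\Big),\qquad \Upsilon(y)=\sum_jw_jy_j+A\sum_jW(y_j).$$

Since $\psi_j\ge1$ and $\Upsilon\le1+AT$, we have $\bar F(0)-\inf\bar F\le C_0\beta T$.

*The gradient is large when $y_T<1/2$.* Let $k$ be the first index with $y_k<1/2$, and put

$$a=\frac{\partial\Upsilon}{\partial y_k}=w_k+\sum_jy_j\frac{\partial w_j}{\partial y_k}+AW'(y_k).$$

If $y_k\le3/8$, then $w_k=1$ and the middle sum vanishes. Otherwise $W'(y_k)=1$ and the middle sum is at least $-(A-1)$. In both cases $a\ge1$.

Drop the index $k$ and let $t=a/\psi$. The corresponding block of $\nabla\bar F$ is $\beta g$, where $g=-t(u-y\rho)+\rho/2$. If $t\ge1/2$, then

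$$\langle u,g\rangle=-t(1-y^2)+y/2\le(y^2+y-1)/2\le-1/8.$$

If $t<1/2$, then $\psi>2$, so $\|\rho\|_2^2>3/4$ and

$$\langle\rho,g\rangle=-ty(1-\|\rho\|_2^2)+\|\rho\|_2^2/2\ge-1/16+3/8>1/8.$$

Both $u$ and $\rho$ have norm at most 1. Thus $y_T<1/2$ implies $\|\nabla\bar F\|_2\ge\beta/8$.

*Few calls leave $y_T$ small.* Consider an algorithm making fewer than $TN$ calls. Count its output as one more query, and pad to exactly $TN$ queries. Divide these into $T$ consecutive phases of length $N$.

Let $F_k$ be obtained from $F$ by replacing $\Gamma(y_j)$ and $W(y_j)$ with zero for all $j\ge k$. This makes $w_j=0$ for $j>k$. So $F_k$ depends only on $u_1,\dots,u_{k-1}$ and on the task blocks $\xi_1,\dots,\xi_k$.

Simulate the algorithm by answering the queries in phase $k$ from $F_k$. Call such a query *lucky* if it has $y_j\ge1/4$ for some $j\ge k$. Near a query that is not lucky, $F=F_k$. If the simulation has no lucky query, it therefore coincides with the real run, and the output has $y_T<1/4$.

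Fix a simulated query in phase $k$ and an index $j\ge k$. Condition on the algorithm's randomness, and on all hidden vectors and task blocks with index other than $j$. The query is then a function of at most $N$ copies of $\xi_j$, and of none if $j>k$. List these copies in order of first use and pad the list to length $N$. Given $u_j$, they are independent and identically distributed.

Let $\mathbb P_0$ be the law under which these copies are uniform and independent of $u_j$. Hoeffding's inequality and a coordinatewise calculation give

$$\mathbb P_0(y_j\ge1/4)\le e^{-d/32},\qquad \mathbb E_0\Big[\Big(\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P_0}\Big)^2\Big]=(1+\beta^2)^{dN}\le e^{d/64}.$$

By Cauchy–Schwarz, $\mathbb P(y_j\ge1/4)\le e^{-d/128}$. A union bound shows that a lucky query occurs with probability at most $T^2Ne^{-d/128}\le1/2$. Consequently, for some fixed choice of the hidden vectors, the output satisfies

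$$\mathbb E\|\nabla\bar F(\hat\theta)\|_2^2\ge\beta^2/128.$$

*Rescaling.* Set

$$\mathcal L^{out}(\theta,\phi,\mathcal T)=\frac{L_1^2}{C_0L_2}\,F\Big(\frac{L_2\theta}{L_1},\mathcal T\Big),\qquad \beta=\frac{12C_0\varepsilon}{L_1},\qquad T=\Big\lfloor\frac{\Delta L_2}{L_1^2\beta}\Big\rfloor.$$

The two quantities in the restriction on $\varepsilon$ have geometric mean $L_1$, so $\varepsilon\le cL_1$. For small enough $c$, the restriction therefore gives $\beta\le1/8$, $T\ge1$ and $T\beta^2\le1$.

Assumption 1 holds by the choice of $C_0$. Assumption 2 holds because the task set is finite and $F$ is bounded below. The initial gap is at most $L_1^2\beta T/L_2\le\Delta$.

Any algorithm making fewer than $TN$ calls has, on some such problem,

$$\mathbb E\|\nabla\mathcal M^{(r)}(\hat\theta)\|_2^2\ge\frac{L_1^2\beta^2}{128C_0^2}=\frac{144}{128}\,\varepsilon^2>\varepsilon^2.$$

Finally,

$$TN\ge\frac{\Delta L_2}{256L_1^2\beta^3}=\frac{\Delta L_1L_2}{256(12C_0)^3\varepsilon^3},$$

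which exceeds $c\Delta L_1L_2\varepsilon^{-3}$ when $c$ is small enough. ∎
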